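\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\JSR}{\operatorname{JSR}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{The exact joint spectral radius is not computable\\
for finite sets of $3\times3$ integer matrices}
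\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The invariant polytope algorithm, combined with symbolic computations, finds and
certifies spectral maximizing products for pairs of binary $3\times3$ matrices.

We show that no algorithm can do the same for finite sets of $3\times3$ integer
matrices. It is undecidable whether a given member of such a set is a spectral
maximizing product, whether the set has an extremal polytope norm, and whether
the invariant polytope algorithm with exact computations terminates. This holds
for irreducible sets of positive matrices which have the finiteness property,
and whose cardinality is bounded by a fixed, large constant.

In particular, the inequality $\JSR\leq1$ and the boundedness of all products
are undecidable for finite sets of positive rational matrices of dimension three.
\end{abstract}

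\section{Introduction}

The joint spectral radius~\cite{RS1960} measures how fast long products of given
matrices can grow. It governs, among other things, the stability of switched
linear systems and the smoothness of refinable functions, see~\cite{Jung2009}.

\begin{definition}
The \emph{joint spectral radius} of a finite set
$\cA=\{A_1,\ldots,A_J\}\subseteq\RR^{s\times s}$ is
\[
\JSR(\cA)=\lim_{n\to\infty}\ \max_{j_1,\ldots,j_n}\norm{A_{j_n}\cdots A_{j_1}}^{1/n}.
\]
A product $\Pi$ of length $n$ with $\rho(\Pi)^{1/n}=\JSR(\cA)$ is a
\emph{spectral maximizing product (s.m.p.)}. If an s.m.p.\ exists, then $\cA$ has
the \emph{finiteness property}.
\end{definition}

Lagarias and Wang~\cite{LW1995} conjectured that every finite set has the
finiteness property. This is false for real matrices~\cite{BM2002}, and according
to~\cite{Sun2026} it has recently been disproved by Li for binary matrices too.
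In small dimensions the picture is different. Mejstrik~\cite{Mej} proved the
conjecture for pairs of binary $3\times3$ matrices by an automatic procedure: he
guessed an s.m.p.\ and certified it with the invariant polytope
algorithm~\cite{GP2013,GP2016}, which he extended by symbolic computations and
limit matrices. This leads to the following question.
\begin{center}\itshape
If a set of $3\times3$ integer matrices has an s.m.p.,\\
can some algorithm always find it and certify it?
\end{center}
We prove that the answer is no.

\subsection{Overview and main results}

In Section~\ref{sec_ipa} we recall the invariant polytope algorithm and give one
sufficient and one necessary condition for its termination.
Section~\ref{sec_main} contains the main result, Theorem~\ref{thm_main}. To every
input $w$ of a fixed Turing machine we assign an irreducible set $\cA_w$ of
positive rational $3\times3$ matrices with the finiteness property. Only one of
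the matrices depends on $w$.
\begin{itemize}
\item If the machine does not halt, then the first matrix is an s.m.p., but there
is no extremal polytope norm.
\item If the machine halts, then the algorithm with exact computations
terminates, but every s.m.p.\ is at least as long as the computation, and the
first matrix is not an s.m.p.
\end{itemize}
The undecidability statements follow in Corollary~\ref{cor_main}.
Section~\ref{sec_notes} collects further consequences and says what remains open.

Blondel and Tsitsiklis~\cite{BT2000} proved that $\JSR\leq1$ is undecidable when
the dimension is part of the input, and Blondel and Canterini~\cite{BC2003}
proved it in dimension~$47$. Progress on probabilistic automata has lowered the
dimension since, see~\cite{Rote,Massar}; the second of these papers states
undecidability of boundedness for six matrices of dimension~$9$. Recently,
Quartz, Shevchenko, De~Sterck and Liu~\cite{QSSL} proved that mortality is
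undecidable for $2\times2$ integer matrices. Applying the usual reduction to
their theorem gives dimension~$5$: three coordinates carry a square, one a small
offset, and one the constant~$1$.

Extremal polytope norms were studied in~\cite{GWZ2005}, and they need not exist
even if there is an s.m.p.~\cite{JP2009}. Monniaux~\cite{Mon} showed that the
existence of polyhedral invariants is undecidable for linear transition systems
with control locations. We are not aware of an earlier undecidability result for
extremal polytope norms.

We borrow three ideas. Testing an equation by a square, and restarting a product
by a matrix of rank one, are standard in the reductions just cited.
From~\cite{QSSL} we take the idea of storing a length $a$ as the period of the
expansion of $1/(1-\eps^a)$. The new step is to check a whole computation by one
approximate equation $xy\approx1$, where the digits of $x$ are generated first
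and the digits of $y$ afterwards. Each of the two phases needs only the three
coordinates $1,\xi,\xi^2$, and they can use the same three. The proof does not
rely on any of the results above.

\subsection{Notation}

We write $\rho(A)$ for the spectral radius, $A^T$ for the transpose,
$\norm{\cdot}_2$ for the Euclidean norm and its operator norm, and $e_1,e_2,e_3$
for the unit vectors of $\RR^3$. We set $E=e_1e_1^T$. A matrix or vector is
\emph{positive} if all its entries are. A set of matrices is \emph{irreducible} if
its members have no common invariant subspace other than $\{0\}$ and $\RR^s$.

\begin{definition}
For a finite set $V$ we use three hulls.
\begin{itemize}
\item If $V\subseteq\RR^s_+$, the \emph{cone hull} $\co_+V$ consists of all
$z\in\RR^s_+$ which are entrywise at most some point of $\co V$.
\item If $V\subseteq\RR^s$, the \emph{symmetric hull} is
$\co_{\rm s}V=\co(V\cup-V)$.
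\item If $V\subseteq\mathbb C^s$, the \emph{elliptic hull} $\co_{\rm e}V$ is the
convex hull of the ellipses $\{a\cos t+b\sin t:t\in\RR\}$, $a+ib\in V$. Such a
set is an \emph{elliptic polytope}.
\end{itemize}
We write $\co_*$ for any of them. Symmetric polytopes are elliptic polytopes.
\end{definition}

\section{The invariant polytope algorithm}\label{sec_ipa}

\begin{definition}
Let $\lambda=\JSR(\cA)>0$ and $\tilde\cA=\lambda^{-1}\cA$.
\begin{itemize}
\item A norm is \emph{extremal} if $\norm{\tilde Az}\leq\norm z$ for all
$\tilde A\in\tilde\cA$ and all $z$.
\item $\cA$ has a \emph{spectral gap} if there is $\gamma<1$ such that every
product of matrices from $\tilde\cA$ has spectral radius $1$ or at most $\gamma$.
\item A \emph{limit matrix} is a limit of products of matrices from $\tilde\cA$.
\end{itemize}
\end{definition}

The algorithm starts with a finite set $V_0$ of leading eigenvectors of s.m.p.s
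and repeats the step
\[
V_{k+1}=V_k\cup\{\tilde Az:\ \tilde A\in\tilde\cA,\ z\in V_k,\
\tilde Az\notin\co_*V_k\}.
\]
It terminates when $V_{k+1}=V_k$. The cone hull is used only for non-negative
matrices. The original algorithm discards a point only if it lies in the interior
of the hull. The symbolic computations of~\cite{Mej} allow one to discard boundary
points too, as we do here. We call this version the \emph{exact ipa}. By
induction, $\co_*V_k$ is the hull of the images of $V_0$ under all products of
length at most~$k$.

\begin{lemma}\label{lem_term}
Let $\cA$ be an irreducible finite set of positive matrices. Suppose that $\cA$
contains a matrix of rank one, and that the joint spectral radius of the other
matrices is smaller than $\JSR(\cA)$. Then $\cA$ has a spectral gap, and the exact
ipa terminates for $\co_+$ and for $\co_{\rm s}$, for every finite set of positive
starting vectors.
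\end{lemma}

\begin{proof}
Normalize $\JSR(\cA)=1$ and write the matrix of rank one as $vf^T$ with $v,f$
positive. Let $\cW$ consist of the identity and all products of the other
matrices. Their norms tend to zero with the length, and the non-empty products
have spectral radii bounded away from~$1$.

The spectral radius of a product containing $vf^T$ is a product of numbers
$f^TWv$ with $W\in\cW$. Each of these equals $\rho(vf^TW)\leq1$, and they
accumulate only at zero. This gives the spectral gap.

Let $\theta=\max\{f^TWz:W\in\cW,\ z\in V_0\}$. Every point of the orbit of $V_0$
has the form $Wz$, or $tWv$ with $0<t\leq\theta$, and all points $\theta Wv$
belong to the orbit. Hence the orbit has the same hull as
\[
S=\{Wz:W\in\cW,\ z\in V_0\}\cup\{\theta Wv:W\in\cW\}.
\]
The hull of some finite subset of $S$ contains a neighbourhood of zero: in
$\RR^s$ by irreducibility for $\co_{\rm s}$, and in $\RR^s_+$ by positivity for
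$\co_+$. Since $S$ accumulates only at zero, finitely many of its points generate
the whole hull. Thus the algorithm terminates.
\end{proof}

\begin{lemma}\label{lem_face}
Let $\cA$ be irreducible. If the exact ipa terminates, with any of the three hulls
and with any limit matrices added to $\tilde\cA$, then $\cA$ has an extremal norm
whose unit ball is an elliptic polytope. The intersection of an elliptic polytope
with a supporting hyperplane that does not contain zero is a polytope.
\end{lemma}

\begin{proof}
On termination $\co_*V_k$ is invariant under $\tilde\cA$. In the case of the cone
hull we replace it by the symmetric polytope
$\{z:(|z_1|,\ldots,|z_s|)\in\co_+V_k\}$, which is invariant because the matrices
are non-negative. By irreducibility the resulting set has non-empty interior, so
it is the unit ball of an extremal norm.

A supporting hyperplane that does not contain zero meets each of the finitely
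many generating ellipses in at most one point. The intersection in question is
the convex hull of these points.
\end{proof}

\section{Undecidability in dimension three}\label{sec_main}

Fix a deterministic Turing machine $\cM$ with one tape, infinite to the right,
for which it is undecidable whether it halts on a given input $w\in\{0,1\}^*$. We
assume that the head never leaves the tape on the left.

\begin{theorem}\label{thm_main}
There are $J\in\NN$, positive rational $3\times3$ matrices $A_1,\ldots,A_{J-1}$
with $\rho(A_1)=1$, and a computable map from inputs $w$ to positive rational
$3\times3$ matrices $A_J(w)$, with the following properties. Every set
$\cA_w=\{A_1,\ldots,A_{J-1},A_J(w)\}$ is irreducible and has the finiteness
property. Moreover:
\begin{itemize}
\item[$(a)$] If $\cM$ does not halt on $w$, then $\JSR(\cA_w)=1$ and the products
of $\cA_w$ are bounded. The set has no spectral gap, and no extremal norm whose
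unit ball is an elliptic polytope. The exact ipa does not terminate, even if limit
matrices are added.
\item[$(b)$] If $\cM$ halts on $w$ after $h$ steps, then $\JSR(\cA_w)>1$ and every
s.m.p.\ has length at least~$h$. The set has a spectral gap, and the exact ipa,
started with positive vectors, terminates for $\co_+$ and for $\co_{\rm s}$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor_main}
Consider irreducible sets of at most $J$ positive integer $3\times3$ matrices which
have the finiteness property. For this class no algorithm decides
\begin{itemize}
\item[$(a)$] whether the first matrix is an s.m.p.,
\item[$(b)$] whether there is a spectral gap,
\item[$(c)$] whether there is an extremal polytope norm,
\item[$(d)$] whether the exact ipa terminates.
\end{itemize}
No algorithm finds an s.m.p.\ or computes the joint spectral radius as an
algebraic number, and the length of the shortest s.m.p.\ has no computable upper
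bound. For positive rational $3\times3$ matrices it is undecidable whether
$\JSR\leq1$, and whether the products are bounded.
\end{corollary}

\begin{proof}
Multiply $\cA_w$ by a common denominator of its entries. This does not affect
$(a)$--$(d)$, and by Theorem~\ref{thm_main} the answer to each of them determines
whether $\cM$ halts on $w$. An s.m.p., or the exact value of the joint spectral
radius, would answer $(a)$, since real algebraic numbers can be compared
effectively. A computable bound on the length would allow one to find an s.m.p.\
by exhaustive search. The last sentence is read off from the unscaled sets.
\end{proof}

\begin{remark}
The proof has three steps. In Section~\ref{sec_recip} we show that $\cM$ halts if
and only if two numbers with prescribed digit patterns are almost reciprocal. In
Section~\ref{sec_graph} we express this by $3\times3$ matrices which may be
multiplied only along the paths of a graph. In Section~\ref{sec_free} we remove
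the graph without raising the dimension.
\end{remark}

Throughout, $\eps=1/B$ for a large integer $B$. The constants in $O(\cdot)$ depend
only on $\cM$ and on choices made once for $\cM$. They do not depend on $B$, on
$w$, or on the words and paths under consideration. We impose finitely many lower
bounds on $B$, so a single $B$ serves all inputs.

\subsection{Computations and reciprocals}\label{sec_recip}

A \emph{configuration} of $\cM$ is a word over a finite alphabet $\Sigma$ which
lists an initial part of the tape. Exactly one of its letters also records the
state and marks the head. A letter recording the halting state is a
\emph{halting letter}. The initial configurations for $w$ are the words
$\iota(w)\square^k$, $k\geq0$, where $\square$ is the blank and $\iota(w)$ is a
non-empty word. We view a word over $\Sigma\times\Sigma$ as having an upper and a
lower track. Let $\cR$ be the set of words whose upper track is a non-halting
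configuration and whose lower track is its successor, on the same cells. One step
of $\cM$ changes only two neighbouring letters, so $\cR$ is a regular language.

\begin{definition}
A \emph{tile} is a triple $(j,s,s')\in(\ZZ/3\ZZ)\times\Sigma\times\Sigma$, with
\emph{colour} $j$, upper letter $s$ and lower letter $s'$. Let $N$ be the number of
tiles. We identify the tiles with the numbers $5^{N+1},\ldots,5^{2N}$ and set
$D=5^{2N}$. Let $\cD$ consist of $0$, $1$ and the tiles. The relation $\to$ on
$\cD$ consists of the pairs
\[
0\to0,\quad 1\to1,\quad 0\to(0,s,s'),\quad 1\to(0,s,s'),\quad
(j,s,s')\to(j+1,s',s'').
\]
Finally,
\[
\cC=\{2d'-d''-d:\ d''\to d'\to d\}\subseteq\ZZ .
\]
\end{definition}

We read $d'\to d$ as ``$d$ may stand below $d'$''. The set $\cC$ contains $0$. The
next lemma says that $\cC$ remembers the relation.

\begin{lemma}\label{lem_digits}
\begin{itemize}
\item[$(a)$] If $d''\to d'$, $d\in\cD$ and $2d'-d''-d\in\cC$, then $d'\to d$.
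\item[$(b)$] Every non-zero $c\in\cC$ satisfies $16D\leq c^2\leq4D^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Note that $d'\to d$ with $d\in\{0,1\}$ forces $d'=d$. Because there are three
colours, $d\to d'\to d$ forces $d=d'\in\{0,1\}$.

$(a)$ Let $2d'-d''-d=2b'-b''-b$ with $b''\to b'\to b$. Then
\[
b''+b+d'+d'=d''+d+b'+b' .
\]
Each side has four terms, each equal to zero or to a power of $5$. By uniqueness
of the expansion in base~$5$, the two sides have the same terms, counted with
multiplicity.

If $d'\neq b'$, then $d''=d=d'$, and $d'\to d$ is the hypothesis $d''\to d'$. If
$d'=b'$, then either $d=b$ and we are done, or $d=b''$ and $d''=b$. In the last
case $d''\to d'\to d''$, so $d'\in\{0,1\}$. Then $b''\to b'$ gives $d=d'$, and
again $d'\to d$.

$(b)$ Let $c=2d'-d''-d\neq0$ with $d''\to d'\to d$. Clearly $|c|\leq2D$. Moreover
$d$ is a tile, since otherwise $d=d'=d''$. Deleting the terms that are not tiles
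changes $c$ by at most~$1$. What remains is a multiple of $5^{N+1}$, and it is not
zero, because $d\neq d'$ and expansions in base~$5$ are unique. Hence
$|c|\geq5^{N+1}-1\geq4\cdot5^N$.
\end{proof}

\begin{definition}
A \emph{key} is a word $c_0\ldots c_n$ such that, for some $a$ with
$2\leq a\leq n$,
\[
c_0=1,\qquad c_1=\cdots=c_{a-1}=0,\qquad c_a=-1,\qquad c_k\in\cC\quad(a<k\leq n).
\]
A \emph{table} for $w$ is a word
\[
d_0\ldots d_\ell=1\,0\,\beta\,R_0R_1\ldots R_{h+1},\qquad \beta\in\{0,1\}^*,\quad h\geq0,
\]
in which the \emph{row} $R_j$ is a non-empty word of tiles of colour $j\bmod3$, and
\begin{itemize}
\item both tracks of $R_0$ are the same initial configuration for $w$,
\item $R_1,\ldots,R_h$ belong to $\cR$ when the colours are ignored,
\item the upper track of $R_{h+1}$ contains a halting letter.
\end{itemize}
To a key and a table we assign the numbers
\[
x=\sum_{k=0}^nc_k\eps^k,\qquad y=\sum_{k=0}^\ell d_k\eps^k .
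\]
\end{definition}

Nothing in this definition relates one row to the next, so tables exist for every
$w$ and form a regular language. The rows are linked by the following lemma.

\begin{lemma}\label{lem_recip}
For $B$ large enough the following holds for all $w$.
\begin{itemize}
\item[$(a)$] If $\cM$ halts on $w$, then there are a key and a table with
$(y-1/x)^2<\eps^{2\ell+1}$.
\item[$(b)$] If a key and a table with rows $R_0,\ldots,R_{h+1}$ satisfy
$(y-1/x)^2\leq\eps^{2\ell+1}$, then $\cM$ halts on $w$ after $h$ steps.
\end{itemize}
\end{lemma}

\begin{proof}
Extend both words by zeros in both directions. Write $x=1-\sigma+p$ with
$\sigma=\eps^a$ and $p=\sum_{k>a}c_k\eps^k$. Since
$(1-\sigma)^2/x=(x-p)^2/x=1-\sigma-p+p^2/x$, we have
\begin{equation}\label{equ_G}
G:=(1-\sigma)^2y-(1-\sigma)+p=(1-\sigma)^2\Bigl(y-\frac1x\Bigr)+\frac{p^2}{x}.
\end{equation}
The left expression is a finite sum $G=\sum_kg_k\eps^k$ with the integer
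coefficients
\begin{equation}\label{equ_g}
g_0=0,\quad g_k=d_k\ \ (0<k<a),\quad g_a=d_a-1,\quad
g_k=d_k-2d_{k-a}+d_{k-2a}+c_k\ \ (k>a).
\end{equation}
They satisfy $|g_k|\leq4D$. So if $g_k$ is the first non-zero coefficient, then
\begin{equation}\label{equ_lead}
G=\eps^k\bigl(g_k+O(\eps)\bigr).
\end{equation}
Likewise $x=1+O(\eps)$. If $m>a$ is the least index with $c_m\neq0$, then
$p=\eps^m(c_m+O(\eps))$. If there is no such index, then $p=0$.

$(a)$ Suppose that $\cM$ halts after $h$ steps. Write its configurations as words
$U_0,\ldots,U_h$ of a common length $a\geq2$. Take the rows with the tracks
\[
(U_0,U_0),\ (U_0,U_1),\ \ldots,\ (U_{h-1},U_h),\ (U_h,U_h),
\]
and put $h+2$ copies of the word $10^{a-1}$ in front of them. This is a table with
$\ell=2m-1$, where $m=(h+2)a$, and $d_{k-a}\to d_k$ for $1\leq k\leq\ell$. Define
a key with this $a$ by
\[
c_k=2d_{k-a}-d_{k-2a}-d_k\in\cC\qquad(a<k\leq\ell).
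\]
Then $g_k=0$ for $k\leq\ell$, and $c_k=0$ for $a<k<m$. So $G$ and $p^2$ are both
$O(\eps^{\ell+1})$. By~\eqref{equ_G}, $(y-1/x)^2=O(\eps^{2\ell+2})$, which is less
than $\eps^{2\ell+1}$ for large $B$.

$(b)$ We first show that the quadratic term in~\eqref{equ_G} is negligible.
Suppose that $p\neq0$ and $2m\leq\ell$. Then~\eqref{equ_G} gives
\[
G/\eps^{2m}=c_m^2+O(\eps^{1/2}),
\]
where $16D\leq c_m^2\leq4D^2$ by Lemma~\ref{lem_digits}. But by~\eqref{equ_lead}
the number $|G|/\eps^{2m}$ is at least $B/2$ or at most $4D+1$. For large $B$ this
is a contradiction.

Thus $p^2=O(\eps^{\ell+1})$ and $G=O(\eps^{\ell+1/2})$. By~\eqref{equ_lead},
\[
g_0=g_1=\cdots=g_\ell=0 .
\]
The table contains a tile, so~\eqref{equ_g} shows that $\ell>a$,
$d_1=\cdots=d_{a-1}=0$ and $d_a=1$. We claim that
\begin{equation}\label{equ_vertical}
d_{k-a}\to d_k\qquad(1\leq k\leq\ell).
\end{equation}
This is clear for $k\leq a$. For $k>a$ we have $d_{k-2a}\to d_{k-a}$ by induction,
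and $2d_{k-a}-d_{k-2a}-d_k=c_k\in\cC$. Now Lemma~\ref{lem_digits}~$(a)$ applies.

By~\eqref{equ_vertical}, the first $a$ tiles of the table have colour $0$, the
next $a$ tiles have colour $1$, and so on. Consecutive rows have different
colours. Hence $R_0,\ldots,R_h$ have length $a$, and $R_{h+1}$ has length at
most~$a$. Again by~\eqref{equ_vertical}, the upper track of each row agrees with
the lower track of the preceding row, as far as it reaches. So the lower track of
$R_j$, $j\leq h$, is the configuration of $\cM$ after $j$ steps, and that of $R_h$
contains a halting letter.
\end{proof}

\subsection{Matrices on a graph}\label{sec_graph}

For $\xi\in\RR$ and $c\in\ZZ$ let
\[
V(\xi)=\begin{bmatrix}1\\ \xi\\ \xi^2\end{bmatrix},\quad
P_c=\begin{bmatrix}1&0&0\\ \eps c&\eps&0\\ \eps^2c^2&2\eps^2c&\eps^2\end{bmatrix},\quad
Q=\begin{bmatrix}1&0&-1\\0&-2&-2\\-1&-2&-1\end{bmatrix},\quad
g=\begin{bmatrix}1\\0\\-\eps\end{bmatrix}.
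\]
Then $P_cV(\xi)=V(\eps(\xi+c))$. Therefore, for $n\geq1$,
\begin{equation}\label{equ_P}
P_{c_1}\cdots P_{c_n}=
\begin{bmatrix}1&0&0\\ \xi&\eps^n&0\\ \xi^2&2\xi\eps^n&\eps^{2n}\end{bmatrix},
\qquad \xi=\sum_{k=1}^nc_k\eps^k .
\end{equation}
Multiplying out, one finds
\begin{equation}\label{equ_Q}
V(y-1)^TQ\,V(x-1)=1-(xy-1)^2,\qquad e_3^TQ\,V(x-1)=-x^2 .
\end{equation}

Choose a non-deterministic finite automaton which accepts the words
$d_2\ldots d_\ell$ obtained from the tables for $w$ by deleting the first two
digits. It has one initial state $r_0$ and one final state $r_1$, and each state
lies on a path from $r_0$ to $r_1$. We let one special edge read, in a single
step, the tiles of $R_0$ that spell $\iota(w)$. Every other edge reads one digit.
Then only the label of the special edge depends on $w$.

Let $\Gamma$ be the directed graph obtained by adding two vertices $q_0,q_1$ and
some edges. Each edge $e$ carries a matrix $M_e$, as follows.
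\begin{center}
\begin{tabular}{ll}
edge & matrix\\ \hline
loops at $q_0$, one for each $c\in\cC$ & $P_c$\\
from $q_0$ to $q_1$ & $P_{-1}$\\
loop at $q_1$ & $P_0$\\
from $q_1$ to $r_0$ & $P_0^TQP_0$\\
edge of the automaton which reads $b_1\ldots b_k$ & $(P_{b_1}\cdots P_{b_k})^T$\\
from $r_1$ to $q_0$, called the \emph{reset} & $e_1g^T$
\end{tabular}
\end{center}
The graph is strongly connected. For a path $\pi$ let $M_\pi$ be the product of
its matrices, with the first edge on the right. A \emph{round} is a path from
$q_0$ to $q_0$ whose last edge, and no other, is the reset. Its \emph{value} is
$\val\pi=e_1^TM_\pi e_1$. As $M_\pi$ has range in $\RR e_1$, its eigenvalues are
$\val\pi,0,0$.

A round first lists the digits $c_n,\ldots,c_1$ of a key and then the digits
$d_1,\ldots,d_\ell$ of a table. The edge from $q_1$ to $r_0$ supplies both $c_1=0$
and $d_1=0$. Every pair of a key and a table arises from a round.

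\begin{lemma}\label{lem_value}
\begin{itemize}
\item[$(a)$] The value of a round is
\[
\val\pi=1+x^2\bigl(\eps^{2\ell+1}-(y-1/x)^2\bigr)=1+O(\eps).
\]
\item[$(b)$] Every non-empty path $\pi$ satisfies $M_\pi=\theta_\pi(E+O(\eps))$.
Here $\theta_\pi$ is the product of the values of the rounds that lie between
consecutive resets of $\pi$, and an empty product equals~$1$.
\end{itemize}
\end{lemma}

\begin{proof}
$(a)$ By~\eqref{equ_P},
\[
\val\pi=(P_{d_1}\cdots P_{d_\ell}\,g)^TQ\,P_{c_1}\cdots P_{c_n}e_1
=\bigl(V(y-1)-\eps^{2\ell+1}e_3\bigr)^TQ\,V(x-1).
\]
Now apply~\eqref{equ_Q}.

$(b)$ All digits are bounded by $2D$ in modulus, so the matrix~\eqref{equ_P} is
$E+O(\eps)$, uniformly in $n$. The same is true for its transpose, for $P_0^TQP_0$
and for $e_1g^T$. A path without reset gives a product of at most three such
matrices. If $\pi$ contains a reset, then the identity
$e_1g^TMe_1g^T=(g^TMe_1)\,e_1g^T$ gives $M_\pi=\theta_\pi M''e_1g^TM'$, where $M'$
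and $M''$ belong to possibly empty paths without reset.
\end{proof}

We take $B$ so large that all values lie in $[1/2,2]$. By Lemma~\ref{lem_recip},
some round has value greater than $1$ if $\cM$ halts on $w$. Otherwise every round
has value less than~$1$.

\subsection{Removing the graph}\label{sec_free}

For each vertex $q$ of $\Gamma$ choose a positive rational unit vector
$u_q\in\RR^3$, such that these vectors are distinct and span $\RR^3$. This is
possible since rational points are dense in the sphere. Let $T_q$ be the
orthogonal reflection which exchanges $e_1$ and $u_q$. It has rational entries.
These choices depend neither on $B$ nor on $w$. Set
\[
\kappa=\min\Bigl\{\tfrac12,\ 1-\max_{q\neq q'}u_q^Tu_{q'}\Bigr\}>0 .
\]

\begin{definition}
For an edge $e$ from $q$ to $q'$ let $A_e=T_{q'}M_eT_q^T$. The set $\cA_w$
consists of all matrices $A_e$. We let $A_1$ belong to the loop at $q_1$, and
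$A_J(w)$ to the special edge.
\end{definition}

The matrices $A_e$ may be multiplied in any order. The next lemma shows that
nothing is gained by leaving the graph.

\begin{lemma}\label{lem_free}
For $B$ large enough the following holds for all $w$.
\begin{itemize}
\item[$(a)$] $\cA_w$ is an irreducible set of positive matrices.
\item[$(b)$] Split an arbitrary sequence of edges into maximal paths
$\pi_1,\ldots,\pi_k$. Then the corresponding product $\Pi$ of matrices from
$\cA_w$ satisfies $\norm{\Pi}_2\leq6\,\theta_{\pi_1}\cdots\theta_{\pi_k}$.
\end{itemize}
\end{lemma}

\begin{proof}
$(a)$ By Lemma~\ref{lem_value}, the product along a non-empty path from $q$ to
$q'$ is a positive multiple of $u_{q'}u_q^T+O(\eps)$. For large $B$ such a matrix
is positive. Choose three vertices whose vectors $u_q$ form a basis. The nine
corresponding matrices $u_{q'}u_q^T$ form a basis of $\RR^{3\times3}$, and so do
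their perturbations by $O(\eps)$. As $\Gamma$ is strongly connected, the products
of $\cA_w$ span $\RR^{3\times3}$.

$(b)$ Write $M_{\pi_i}=\theta_{\pi_i}(E+Z_i)$, and take $B$ so large that always
$\norm{Z_i}_2\leq\kappa/3$. Up to orthogonal factors on both sides,
\[
\Pi=\theta_{\pi_1}\cdots\theta_{\pi_k}\,
(E+Z_k)O_{k-1}\cdots(E+Z_2)O_1(E+Z_1).
\]
Here $O_i=T_q^TT_{q'}$, where $\pi_i$ ends at $q'$ and $\pi_{i+1}$ starts at
$q\neq q'$. So $O_i$ is orthogonal, and its upper left entry is
$u_q^Tu_{q'}\in(0,1-\kappa]$.

Consider the norm $|z|=|z_1|+2(z_2^2+z_3^2)^{1/2}$. It satisfies
$\norm z_2\leq|z|\leq3\norm z_2$. We have
\[
|EO_iz|\leq(1-\kappa)|z_1|+(z_2^2+z_3^2)^{1/2}\leq(1-\kappa)|z|,
\qquad |Z_{i+1}O_iz|\leq\kappa|z| .
\]
Thus no factor $(E+Z_{i+1})O_i$ increases $|\cdot|$. Finally,
$|(E+Z_1)z|\leq6\norm z_2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_main}}

Fix $B$ as required above. The matrices are positive and rational, $\cA_w$ is
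irreducible, and only $A_J(w)$ depends on $w$. The matrix $A_1$ is similar to
$P_0=\operatorname{diag}(1,\eps,\eps^2)$, so $\rho(A_1)=1$.

\emph{The finiteness property.} Let
\[
\lambda=\max\Bigl\{1,\ \sup_{\pi\text{ a round}}(\val\pi)^{1/\len\pi}\Bigr\},
\]
where $\len\pi$ is the number of edges. By Lemma~\ref{lem_free}, products of
length $n$ have norm at most $6\lambda^n$. The product along a round has spectral
radius $\val\pi$. Hence $\JSR(\cA_w)=\lambda$. If $\lambda=1$, then $A_1$ is an
s.m.p. If $\lambda>1$, then the supremum is attained, because values are at
most~$2$ and there are finitely many rounds of each length. So an s.m.p.\ exists
in both cases.

\emph{Proof of $(b)$.} Some round has value greater than $1$, so $\lambda>1$. The
powers of an s.m.p.\ $\Pi$ are then unbounded. By Lemma~\ref{lem_free}, some power
of $\Pi$ contains a round of value greater than $1$ between two consecutive
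resets. This round is not longer than $\Pi$. By Lemma~\ref{lem_recip}~$(b)$ its
table has the rows $R_0,\ldots,R_{h+1}$, so it has at least $h$ edges.

The matrix of the reset has rank one. By Lemma~\ref{lem_free}, all products of the
other matrices have norm at most~$6$. Their joint spectral radius is therefore at
most $1<\lambda$, and Lemma~\ref{lem_term} gives the remaining claims.

\emph{Proof of $(a)$.} Every round has value less than $1$. So $\lambda=1$, and
all products have norm at most~$6$. Write $v=u_{q_0}$, $u=u_{q_1}$ and
$T=T_{q_1}$. For $a,b\geq2$ define vectors $X_a$ and row vectors $F_b$ by
\[
X_a=T\,V(-\eps^{a-1}),\qquad
F_b=V\Bigl(\frac1{1-\eps^b}-1\Bigr)^TQP_0T^T .
\]
By~\eqref{equ_Q},
\begin{equation}\label{equ_ties}
u^TX_a=1,\qquad F_bX_a=1-\Bigl(\frac{1-\eps^a}{1-\eps^b}-1\Bigr)^2 .
\end{equation}
In particular $F_aX_a=1$, and $F_bX_a<1$ for $a\neq b$.

The vector $X_a$ is the image of $v$ under a product: pass from $q_0$ to $q_1$,
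and then use the loop at $q_1$ exactly $a-2$ times. The matrix $vF_b$ is a limit
of products. Indeed, take the tables which consist of $j$ copies of $10^{b-1}$
followed by fixed rows. Consider the path which starts with the edge from $q_1$ to
$r_0$, reads such a table, and ends with the reset. Its product is
\[
v\bigl(V(y-1)-\eps^{2\ell+1}e_3\bigr)^TQP_0T^T,
\]
and this tends to $vF_b$ as $j\to\infty$. Joining the two paths for $a=b$ gives
rounds whose values tend to $F_aX_a=1$. These values are less than $1$, so there
is no spectral gap.

Now let $\norm\cdot$ be any extremal norm, scaled so that $\norm v=1$. By the
preceding paragraph, $\norm{X_a}\leq1$ and $|F_bz|\leq\norm z$ for all $z$. Hence
$\norm{X_a}=1$, and $\norm u=1$ because $X_a\to u$. Since $A_1^k\to uu^T$, we also
have $|u^Tz|\leq\norm z$. So the plane $u^Tz=1$ supports the unit ball. Let $\Phi$
be their intersection. By~\eqref{equ_ties}, $\Phi$ contains all the points $X_a$.
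The face $\{z\in\Phi:F_bz=1\}$ of $\Phi$ contains $X_b$ and no other $X_a$.
Therefore $\Phi$ has infinitely many faces and is not a polytope. By
Lemma~\ref{lem_face}, the unit ball is not an elliptic polytope, and the exact ipa
does not terminate, with or without limit matrices. \qed

\section{Further notes}\label{sec_notes}

Theorem~\ref{thm_main} also rules out certificates which are much more general
than polytopes.

\begin{corollary}
\begin{itemize}
\item[$(a)$] There is an irreducible finite set of positive integer $3\times3$
matrices which has an s.m.p.\ of length one, but no extremal norm with a
semialgebraic unit ball.
\item[$(b)$] If ZFC is consistent, then there is such a set in which the first
matrix is an s.m.p., although this is not provable in ZFC.
\end{itemize}
\end{corollary}

\begin{proof}
The set of inputs on which $\cM$ does not halt is not recursively enumerable. For
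each such input, $A_1$ is an s.m.p.\ of $\cA_w$.

$(a)$ Fix bounds on the number and the degrees of the defining polynomials. By
Tarski's theorem one can decide whether some semialgebraic set within these bounds
is the unit ball of a norm and is mapped into itself by $\cA_w$. Hence the inputs
for which such a norm exists are recursively enumerable. For these inputs
$\JSR(\cA_w)\leq1$, so $\cM$ does not halt. Some non-halting input is therefore
left out.

$(b)$ If $\cM$ halts on $w$, then ZFC proves, by exhibiting a product, that $A_1$
is not an s.m.p. So the inputs for which ZFC proves that $A_1$ is an s.m.p.\ form
a recursively enumerable set of non-halting inputs, and again one is left out.

In both cases it remains to clear denominators.
\end{proof}

\begin{remark}
Pairs of binary $3\times3$ matrices can be checked one by one. Binary matrices of
rank three cannot, as a variant of the lifting in~\cite{JB2008} shows. Let the
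$A_j$ be non-negative integer $3\times3$ matrices with entries at most $H$, and
let $S=I_3\otimes(1,\ldots,1)\in\{0,1\}^{3\times3H}$. Choose
$L_j\in\{0,1\}^{3H\times3}$ with $SL_j=A_j$. The matrices $L_jS$ are binary and
have rank at most three. Their products have the same non-zero eigenvalues as the
corresponding products of the $A_j$. So it is undecidable whether the first of
$J$ given binary matrices of rank at most three is an s.m.p.
\end{remark}

\begin{remark}
The number $J$ is fixed but large, and we made no attempt to reduce it. The
construction gives nothing for \emph{pairs} of $3\times3$ matrices, and two of its
matrices are singular. All sets $\cA_w$ have an s.m.p., so they are not
counterexamples to the finiteness conjecture, and we make no claim about the
strict inequality $\JSR<1$. In dimension one all problems of
Corollary~\ref{cor_main} are trivial. Thus the least dimension in which they are
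undecidable for finite sets is two or three, and we do not know which.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BC2003}
V.~D.~Blondel, V.~Canterini,
\emph{Undecidable problems for probabilistic automata of fixed dimension},
Theory Comput.\ Syst., 36 (2003), 231--245.

\bibitem{BT2000}
V.~D.~Blondel, J.~N.~Tsitsiklis,
\emph{The boundedness of all products of a pair of matrices is undecidable},
Systems Control Lett., 41 (2000), 135--140.

\bibitem{BM2002}
T.~Bousch, J.~Mairesse,
\emph{Asymptotic height optimization for topical IFS, Tetris heaps, and the
finiteness conjecture},
J.\ Amer.\ Math.\ Soc., 15 (2002), 77--111.

\bibitem{GP2013}
N.~Guglielmi, V.~Yu.~Protasov,
\emph{Exact computation of joint spectral characteristics of linear operators},
Found.\ Comput.\ Math., 13 (2013), 37--97.

\bibitem{GP2016}
N.~Guglielmi, V.~Yu.~Protasov,
\emph{Invariant polytopes of sets of matrices with applications to regularity of
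wavelets and subdivisions},
SIAM J.\ Matrix Anal.\ Appl., 37 (2016), 18--52.

\bibitem{GWZ2005}
N.~Guglielmi, F.~Wirth, M.~Zennaro,
\emph{Complex polytope extremality results for families of matrices},
SIAM J.\ Matrix Anal.\ Appl., 27 (2005), 721--743.

\bibitem{Jung2009}
R.~M.~Jungers,
\emph{The joint spectral radius. Theory and applications},
Springer, 2009.

\bibitem{JB2008}
R.~M.~Jungers, V.~D.~Blondel,
\emph{On the finiteness property for rational matrices},
Linear Algebra Appl., 428 (2008), 2283--2295.

\bibitem{JP2009}
R.~M.~Jungers, V.~Yu.~Protasov,
\emph{Counterexamples to the complex polytope extremality conjecture},
SIAM J.\ Matrix Anal.\ Appl., 31 (2009), 404--409.

\bibitem{LW1995}
J.~C.~Lagarias, Y.~Wang,
\emph{The finiteness conjecture for the generalized spectral radius of a set of
matrices},
Linear Algebra Appl., 214 (1995), 17--42.

\bibitem{Massar}
S.~Massar,
\emph{Undecidability of consistency of generalized probabilistic theories},
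arXiv:2603.07002.

\bibitem{Mej}
T.~Mejstrik,
\emph{The finiteness conjecture for $3\times3$ binary matrices},
arXiv:2505.10178.

\bibitem{Mon}
D.~Monniaux,
\emph{The existence of polyhedral invariants is undecidable for linear systems},
arXiv:2609.31146.

\bibitem{QSSL}
T.~Quartz, I.~O.~Shevchenko, H.~De~Sterck, J.~Liu,
\emph{Mortality is undecidable for $2\times2$ integer matrices},
arXiv:2611.06562.

\bibitem{RS1960}
G.-C.~Rota, G.~Strang,
\emph{A note on the joint spectral radius},
Indag.\ Math., 22 (1960), 379--381.

\bibitem{Rote}
G.~Rote,
\emph{Probabilistic finite automaton emptiness is undecidable for a fixed
automaton},
Proc.\ MFCS 2025.

\bibitem{Sun2026}
B.~Sun,
\emph{Survivor sets with a time-dependent forbidden word},
arXiv:2612.37324.

\end{thebibliography}
\end{document}
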